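# Non-Elementary Lower Bounds for Hyperparameter Estimation in Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperparameters of a sparse Bayesian learning (SBL) model are usually computed by the expectation-maximization (EM), MacKay, or convex bounding algorithm. Yu, Shen, and Song unified these methods, added a squared update, and found linear or $O(1/k)$ rates for all four in the denoising problem. They also introduced the AMQ algorithm and asked for its rate. This paper shows that, for general dictionaries, none of the five algorithms has an elementary bound on its convergence time. We construct dictionaries with $n$ columns, entries in $\{0,\pm1\}$, and condition number below 2, together with bounded integer observations, for which the objective has exactly one local minimizer. All five algorithms converge to it from a cube of initial points whose side does not depend on $n$. Yet reaching a fixed accuracy takes a tower of exponentials of height $n/12-3$ in iterations. The result covers every fixed proximal parameter of AMQ and all step sizes in $(0,1]$ with divergent sum.

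## 1. Introduction

Sparse Bayesian learning [2, 4] solves a linear inverse problem by giving each unknown weight a Gaussian prior with its own variance. These variances, the hyperparameters, are fitted by maximizing the marginal likelihood. Many of them vanish at the optimum, which makes the reconstruction sparse. The optimization problem is non-convex, and its cost is governed by the number of iterations, each of which computes the posterior means and variances.

The standard iterations are the EM algorithm [2, 4], the MacKay (MK) algorithm [2, 3], and the convex bounding (CB) algorithm [5, 6]. Yu, Shen, and Song [1] showed that all three belong to one alternating minimization and linearization (AML) framework. A different linearization gave them a squared (SQ) update. Adding a proximal term and a step size gave their alternating minimization and quadratic approximation (AMQ) algorithm. For the identity dictionary, they proved that MK, CB, and SQ converge linearly unless the signal-to-noise ratio equals one, where the rate is $O(1/k)$. EM converges linearly above this threshold and at the rate $O(1/k)$ below it. Rates for general dictionaries, and the rate of AMQ, were left open.

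Later work has added further guarantees. Balaji, Chen, Cabric, and Rao [7] placed the multiplicative updates with exponent $0<p\le1$, which include CB and MK, in the majorization-minimization framework. Ollila, Esfandiari, Palomar, and Wang [8] proved an $O(k^{-1/2})$ best-iterate stationarity rate for damped projected updates. These results do not say how long an algorithm takes to approach its own limit.

In this paper, we show that this time can be non-elementary, even when the dictionary is well conditioned and there are no spurious local minima. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$, and let $\log^*k$ be the least $j$ with $\operatorname{tow}(j)\ge k$. On our examples the iterates converge to the global minimizer $\gamma^*$ of the objective $L$, while

$$
L(\gamma^{(k)})-L(\gamma^*)\ \ge\ c\Big(\frac n{12}-2-\log^*k\Big)\qquad\text{for all }k,
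$$

with $c>0$ independent of $n$ (Theorem 5.1). The same bound holds for the squared errors of the hyperparameters and of the reconstructed signal. The construction alternates the two regimes identified in [1]. A pair of hyperparameters first stays above the threshold, where their difference contracts linearly. The pair is then moved exactly onto the threshold, where the difference recovers only polynomially. A wait of length $T$ therefore causes a wait of length $e^{cT}$.

The closest earlier construction we know is due to Du et al. [9]; see also [10]. We owe to it the idea of a chain of saddle points in which waiting at one saddle contracts the escape direction of the next. There, each strict saddle multiplies the running time of gradient descent by a constant, and the objective is designed freely. Exponential and doubly exponential bounds are also known for policy gradient methods [11] and for learning in potential games [12]. Iterated logarithms appear in the asymptotics of certain gradient flows [13]. In our setting the objective is prescribed and only the data can be chosen. Moreover, one example must work for algorithms that slow down at three different rates near zero.

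Section 2 describes the model and the class of update rules. Section 3 shows that SBL can reproduce a family of cubic objectives, uniformly in the dimension. Section 4 analyzes the iterates for one cubic objective with a chain structure. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Sparse Bayesian Learning Models and Update Rules

Let $F\in\mathbb R^{m\times n}$ be the dictionary, $y\in\mathbb R^m$ the observation, and $\beta^{-1}$ the noise variance. For $\gamma\in\mathbb R^n_+$ and $\Gamma=\operatorname{diag}(\gamma)$, the objective is

$$
L(\gamma)=y^{\mathsf T}S^{-1}y+\log\det S,\qquad S=\beta^{-1}I+F\Gamma F^{\mathsf T}.
$$

Put $H=\beta F^{\mathsf T}F$, $h=\beta F^{\mathsf T}y$, and

$$
Z=F^{\mathsf T}S^{-1}F=(I+H\Gamma)^{-1}H,\qquad q=F^{\mathsf T}S^{-1}y=(I+H\Gamma)^{-1}h.
$$

The posterior mean and covariance are $\mu=\Gamma q$ and $\Sigma=\Gamma-\Gamma Z\Gamma$. We also have $Z=H-H\Sigma H$ and $q=h-H\Sigma h$. After dropping a term independent of $\gamma$, we may take $L=\log\det(I+H\Gamma)-h^{\mathsf T}\Sigma h$. Differentiation gives

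$$
\partial_iL=Z_{ii}-q_i^2,\qquad \partial_i\partial_jL=2q_iq_jZ_{ij}-Z_{ij}^2. \tag{2.1}
$$

For a variation of the data at fixed $\gamma$,

$$
dL=\operatorname{tr}\big[(\Sigma+\mu\mu^{\mathsf T})\,dH\big]-2\mu^{\mathsf T}dh. \tag{2.2}
$$

A point $\gamma\ge0$ is a *KKT point* if $\partial_iL\ge0$ and $\gamma_i\partial_iL=0$ for every $i$.

In this notation, the algorithms of [1] are

$$
\begin{aligned}
\text{EM:}\quad&\gamma_i^+=\gamma_i-\gamma_i^2\,\partial_iL,\\
\text{CB, MK, SQ:}\quad&\gamma_i^+=\gamma_i\,(q_i^2/Z_{ii})^p,\qquad p=\tfrac12,\ 1,\ 2,\\
\text{AMQ:}\quad&\gamma_i^+=\gamma_i\Big(1+\frac{\eta\,\gamma_i^2\,\partial_iL}{\gamma_i^2q_i^2+\tau}\Big)^{-2},
\end{aligned}
$$

where $\tau$ is the proximal parameter and $\eta$ is the step size. We treat them together.

**Definition 2.1.** An *admissible rule* is an update

$$
\gamma_i^+=\gamma_i-\eta\,\gamma_i^a\,\omega(\gamma_i,q_i,Z_{ii},\eta)\,\partial_iL,\qquad 1\le i\le n, \tag{2.3}
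$$

where $a\in\{1,2,3\}$, the function $\omega$ is real analytic and positive near $\{0,\frac18\}\times\{1\}\times\{1\}\times[0,1]$, and $\omega(\frac18,1,1,\eta)\le8^a$. The rule may be run with any step sizes $\eta_k\in(0,1]$ such that $\sum_k\eta_k=\infty$.

The inequality for $\omega$ says that, to first order, the rule does not overshoot in the denoising problem with signal-to-noise ratio $8/7$. All the algorithms above are admissible:

| Rule | $a$ | $\omega(\gamma,1,1,\eta)$ |
|---|---|---|
| Exponent $0<p\le8$, including CB, MK, SQ | 1 | $p$ |
| EM | 2 | $1$ |
| AMQ with $\tau>0$ | 3 | $2/(\gamma^2+\tau)$ |
| AMQ with $\tau=0$ | 1 | $2$ |

The first two rows are usually run with $\eta_k=1$.

## 3. A Unified Reduction to a Cubic Model

We will realize the polynomial

$$
V(z)=\frac13\sum_{i=1}^Nz_i^3+\frac12z^{\mathsf T}Az+\alpha^{\mathsf T}z,\qquad z\in\mathbb R^N_+, \tag{3.1}
$$

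in an SBL problem with $3N$ columns. Here $A$ is symmetric, and we write $V_i=\partial V/\partial z_i$. Constants in this section may depend on the rule and on a bound for $\|A\|_\infty$ and $\|\alpha\|_\infty$, but not on $N$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum.

### 3.1. A cell with three columns

A *cell* is the problem with data

$$
H_0=\frac1{62}\begin{pmatrix}64&-24&-24\\-24&71&9\\-24&9&71\end{pmatrix},\qquad h_0=\frac1{62}\begin{pmatrix}56\\72\\72\end{pmatrix}.
$$

We call its first column the *core* and the other two the *partners*. Their hyperparameters are $\gamma$ and $w=(w_1,w_2)$, and the objective is $L_0(\gamma,w)$. One checks that

$$
H_0^{-1}=\frac18\begin{pmatrix}10&3&3\\3&8&0\\3&0&8\end{pmatrix},\qquad H_0^{-1}h_0=\big(2,\tfrac32,\tfrac32\big)^{\mathsf T}.
$$

At $\gamma=0$ and $w=w^\circ:=(\frac18,\frac18)$, we have

$$
q=\begin{pmatrix}1\\1\\1\end{pmatrix},\qquad Z=\begin{pmatrix}1&-\frac13&-\frac13\\-\frac13&1&\frac19\\-\frac13&\frac19&1\end{pmatrix}.
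$$

By (2.1), the gradient vanishes at this point, and

$$
G:=\nabla_w^2L_0=\begin{pmatrix}1&\frac{17}{81}\\\frac{17}{81}&1\end{pmatrix},\qquad b:=\partial_\gamma\nabla_wL_0=-\frac79\begin{pmatrix}1\\1\end{pmatrix}.
$$

Since $G$ is invertible, $\nabla_wL_0=0$ has an analytic solution $w=W_0(\gamma)$ with $W_0(0)=w^\circ$ and $W_0'(0)=-G^{-1}b$. Set $\kappa=256/343$.

**Lemma 3.1.** The following statements hold for the cell.

(i) Its only KKT point is $(0,w^\circ)$.

(ii) Along $w=W_0(\gamma)$, we have $\partial_\gamma L_0=\kappa\gamma^2+O(\gamma^3)$, and the core entry of $q$ is $1-\frac47\gamma+O(\gamma^2)$.

*Proof.* Put $r_j=9/(8(1+w_j))\in(0,\frac98]$ and $r=(r_1+r_2)/2$. Taking the Schur complement of the partners in $H_0^{-1}+\Gamma$ gives, up to a constant,

$$
L_0=\sum_{j=1}^2(2r_j-\log r_j)+\log X+\frac{Y^2}X,\qquad X=\gamma+\frac{5-r}4,\quad Y=2-r.
$$

The core entry of $q$ is $Y/X$.

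(i) At a KKT point, $\partial_{r_j}L_0\le0$, with equality if $r_j<\frac98$. The derivative $\partial_{r_j}L_0$ is $-1/r_j$ plus a term independent of $j$, so $r_1=r_2=r$. On this diagonal,

$$
\partial_\gamma L_0=\frac{X-Y^2}{X^2},\qquad \partial_rL_0=-\frac{4(1-r)^2}{r(2-r)}+\Big(\frac{2X}Y-\frac14\Big)\partial_\gamma L_0. \tag{3.2}
$$

If $\gamma>0$, then $(2-r)^2=X>(5-r)/4$, which forces $r<1$. Now (3.2) gives $\partial_rL_0<0$, a contradiction. If $\gamma=0$, then

$$
\partial_rL_0=-\frac2r-\frac1{5-r}+\frac{36}{(5-r)^2}.
$$

This function is strictly increasing and vanishes at $1$. Hence $r=1$.

(ii) By symmetry, $r_1=r_2$ along $W_0$. Also $\partial_rL_0=0$ and $1-r=O(\gamma)$. Thus (3.2) gives $\partial_\gamma L_0=\frac{16}7(1-r)^2+O(\gamma^3)$. In particular $X=Y^2+O(\gamma^2)$, which yields $1-r=\frac47\gamma+O(\gamma^2)$. Both claims follow. ∎

### 3.2. Coupling the cells

Take the direct sum of $N$ cells. From now on, $i$ labels a cell or its core, and $w_i$ denotes the hyperparameters of its partners. For a small $\varepsilon>0$, put $\chi_i=\frac7{16}\kappa\varepsilon A_{ii}$ and change the core entries of the data to

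$$
h_i=\tfrac{56}{62}+\chi_i,\qquad H_{ii}=\tfrac{64}{62}+2\chi_i+\chi_i^2+\kappa\varepsilon^2\alpha_i,\qquad H_{ij}=\tfrac12\kappa\varepsilon A_{ij}\quad(i\ne j). \tag{3.3}
$$

Let $\gamma^\circ$ be the point at which every cell equals $(0,w^\circ)$. There $q_i=1+\chi_i$ and $Z_{ii}=(1+\chi_i)^2+\kappa\varepsilon^2\alpha_i$, so

$$
\partial_iL(\gamma^\circ)=\kappa\varepsilon^2\alpha_i,\qquad \nabla_{w_i}L(\gamma^\circ)=0. \tag{3.4}
$$

Let $L_i$ be the objective of the $i$th modified cell taken alone. Let $W_i(\gamma,\varepsilon)$ be the analytic solution of $\nabla_wL_i=0$ near $w^\circ$. It satisfies $W_i(0,\varepsilon)=w^\circ$ and $W_i(\gamma,0)=W_0(\gamma)$. We use the coordinates $(z,e)$ defined by

$$
\gamma_i=\varepsilon z_i,\qquad w_i=W_i(\varepsilon z_i,\varepsilon)+\varepsilon^2e_i,\qquad e_i\in\mathbb R^2. \tag{3.5}
$$

In these coordinates, $\mathcal O(\varepsilon^r)$ denotes $\varepsilon^r$ times a function that is *bounded and Lipschitz* in the maximum norm on any prescribed ball of that norm, once $\varepsilon$ is small. The bounds are independent of $N$, $i$, $\varepsilon$, and $\eta$.

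**Proposition 3.2.** The following statements hold.

(i) The gradient with respect to the original hyperparameters satisfies

$$
\partial_iL=\varepsilon^2\big(\kappa V_i(z)+b^{\mathsf T}e_i\big)+\mathcal O(\varepsilon^3),\qquad \nabla_{w_i}L=\varepsilon^2Ge_i+\mathcal O(\varepsilon^3).
$$

(ii) At fixed $e$, we have $\partial L/\partial z_i=\kappa\varepsilon^3\big(V_i(z)+\mathcal O(\varepsilon)\big)$.

(iii) If $z_i=0$ and $e_i=0$, then $\nabla_{w_i}L=0$. If in addition $z_j=0$ whenever $A_{ij}\ne0$, then $\partial_iL=\kappa\varepsilon^2\alpha_i$.

*Proof.* We first explain the uniformity. By a Neumann series, $\|(I+H\Gamma)^{-1}\|_\infty$ is bounded on a complex polydisc about $(\gamma^\circ,\varepsilon=0)$ whose radius is independent of $N$. So each $q_i$ and $Z_{ii}$ is a uniformly bounded holomorphic function of $(z,e,\varepsilon)$, for $(z,e)$ in any fixed polydisc and $\varepsilon$ in a small disc. Cauchy's estimate in $\varepsilon$ bounds the Taylor remainders. Cauchy's estimate along complex lines in $(z,e)$ then gives their Lipschitz bounds. It remains to compute the leading coefficients.

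(i) Let $\phi_i(\gamma,\varepsilon)$ be the value of $L_i$ at $w=W_i(\gamma,\varepsilon)$. We use (2.2), the identity $\Sigma_{ii}+\mu_i^2=\gamma-\gamma^2\partial_\gamma L_i$, and Lemma 3.1(ii) to obtain

$$
\partial_\varepsilon\phi_i(\gamma,0)=\tfrac78\kappa A_{ii}(\Sigma_{ii}+\mu_i^2-\mu_i)=\tfrac12\kappa A_{ii}\gamma^2+O(\gamma^3).
$$

Together with Lemma 3.1(ii) and (3.4), this gives

$$
\partial_\gamma\phi_i=\kappa(\gamma^2+\varepsilon A_{ii}\gamma+\varepsilon^2\alpha_i)+O\big((|\gamma|+|\varepsilon|)^3\big).
$$

Expanding in $\varepsilon^2e_i$ proves (i) for diagonal $A$.

In general, write $H=\hat H+E$, where $\hat H$ is block diagonal and $E$ contains the entries joining different cores. Let $\hat Z$ and $\hat q$ correspond to $\hat H$, and put $B=(I+\hat H\Gamma)^{-1}=I-\hat Z\Gamma$. In the norm $\|\cdot\|_\infty$, we have $E=O(\varepsilon)$, while $E\Gamma$ and $\Gamma E$ are $O(\varepsilon^2)$. Therefore

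$$
Z=\hat Z+BE-BE\Gamma\hat Z+O(\varepsilon^3),\qquad q=\hat q-E\Gamma\hat q+O(\varepsilon^3).
$$

The matrices $BE$ and $BE\Gamma\hat Z$ have zero diagonal blocks, and $\hat q=\mathbf 1+O(\varepsilon)$. By (2.1), the coupling adds $2E\gamma+O(\varepsilon^3)$ to the gradient. The vector $2E\gamma$ is zero at the partners and equals $\kappa\varepsilon^2\sum_{j\ne i}A_{ij}z_j$ at core $i$.

(ii) The derivative is $\varepsilon\big(\partial_iL+(\partial_\gamma W_i)^{\mathsf T}\nabla_{w_i}L\big)$. The leading terms in $e_i$ cancel because $\partial_\gamma W_i=-G^{-1}b+\mathcal O(\varepsilon)$.

(iii) Columns with zero hyperparameter can be deleted, and $L$ splits as a sum over mutually orthogonal groups of columns. In the first case the partners of cell $i$ form such a group. In the second case the whole cell does. The calculation leading to (3.4) applies to both. ∎

We next show that these local coordinates contain every KKT point.

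**Lemma 3.3.** For small $\varepsilon$, every KKT point has the form (3.5) with $\|z\|_\infty\le C$ and $|e_i|\le C\varepsilon z_i$.

*Proof.* We use the following bound of Varah [14]: if each diagonal entry of a matrix exceeds the absolute sum of the other entries in its row by at least $d>0$, then its inverse has $\|\cdot\|_\infty\le1/d$. For small $\varepsilon$, the matrix $H$ has this property with $d=\frac14$. On the support of $\gamma$ we have $\Sigma=(H+\Gamma^{-1})^{-1}$, so $\|\Sigma\|_\infty\le4$ for all $\gamma\ge0$.

At a KKT point, every hyperparameter equals its posterior second moment, so $\|\gamma\|_\infty\le C$. Let $L^0$ be the objective for $\varepsilon=0$. The bound on $\Sigma$ and the resolvent identity give $\|\nabla L-\nabla L^0\|_\infty\le C\varepsilon$ on the whole orthant. By compactness in a single cell and Lemma 3.1(i), the distance $R=\|\gamma-\gamma^\circ\|_\infty$ tends to zero with $\varepsilon$, uniformly over $N$ and over all KKT points.

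The difference $\nabla L-\nabla L^0$ is holomorphic near $\gamma^\circ$ and vanishes for $\varepsilon=0$. By (3.4), its norm is at most $C\Delta$, where $\Delta=\varepsilon R+\varepsilon^2$. Stationarity in the partners gives $|w_i-W_0(\gamma_i)|\le C\Delta$. If $\gamma_i>0$, stationarity in the core and Lemma 3.1(ii) give $\gamma_i^2\le C\Delta$. Hence $R^2\le C(\varepsilon R+\varepsilon^2)$, and so $R\le C\varepsilon$.

Since $|W_i(\gamma_i,\varepsilon)-W_0(\gamma_i)|\le C\varepsilon\gamma_i$, both $z$ and $e$ are bounded. Finally, $\nabla_{w_i}L=0$ and Proposition 3.2(i), (iii) give $|Ge_i|\le C\varepsilon(z_i+|e_i|)$. ∎

### 3.3. The update rules in the cubic model

All admissible rules take the same form in the coordinates (3.5).

**Proposition 3.4.** Put $\nu=\kappa\varepsilon^{a+1}\eta\,\omega(0,1,1,\eta)$ and $\lambda=8^{-a}\omega(\frac18,1,1,\eta)$. One step of (2.3) is

$$
z_i^+=z_i\exp(-\nu z_i^{a-1}f_i),\qquad e_i^+=(I-\eta\lambda G)e_i+\eta Q_i, \tag{3.6}
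$$

where

$$
f_i=\frac{(1+\mathcal O(\varepsilon))\,\partial_iL}{\kappa\varepsilon^2}=V_i(z)+\kappa^{-1}b^{\mathsf T}e_i+\mathcal O(\varepsilon),\qquad Q_i=\mathcal O(\varepsilon).
$$

Moreover, $Q_i=0$ when $z_i=0$ and $e_i=0$, and $\|I-\eta\lambda G\|_2\le1-c\eta$.

*Proof.* The first three arguments of $\omega$ are $(0,1,1)+\mathcal O(\varepsilon)$ at a core and $(\frac18,1,1)+\mathcal O(\varepsilon)$ at a partner. The formula for $z_i^+$ follows by taking the logarithm of $\gamma_i^+/\gamma_i$.

The partners move by $-\eta\varepsilon^2(\lambda Ge_i+\mathcal O(\varepsilon))$, while $W_i(\gamma_i,\varepsilon)$ moves by $\eta\,\mathcal O(\varepsilon^{a+2})$. This gives the formula for $e_i^+$. Neither moves when $z_i=0$ and $e_i=0$, by Proposition 3.2(iii).

The eigenvalues of $G$ are $64/81$ and $98/81$, and $c\le\lambda\le1$. This gives the norm bound. ∎

## 4. Hyperparameter Dynamics for a Chain Problem

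We now choose $V$. Fix $\delta=10^{-4}$ and $\vartheta=10^{-40}$. We will take an integer $M$ large, then $\sigma>0$ small, and finally a rational $\varepsilon>0$ small. None of these choices depends on the length of the chain. Only $\varepsilon$ depends on the rule.

### 4.1. The chain

There are $\ell$ stages, and $N=4\ell$. Stage $j$ consists of two *twins* $u_j,v_j$, a *switch* $s_j$, and a *gate* $g_j$. With $g_0=0$, define

$$
\begin{aligned}
V=\frac13\sum_iz_i^3-4g_\ell+\sum_{j=1}^\ell\Big[&2u_jv_j-\tfrac12(u_j^2+v_j^2+Ms_j^2)-(u_j+v_j)(g_{j-1}+10s_j)\\
&+s_j(10g_{j-1}+g_j)-32g_j\Big].
\end{aligned}
$$

With the conventions $u_{\ell+1}=v_{\ell+1}=2$ and $s_{\ell+1}=0$, its derivatives are

$$
\begin{aligned}
V_{u_j}&=u_j^2-u_j+2v_j-g_{j-1}-10s_j,\\
V_{s_j}&=s_j^2-Ms_j+10(g_{j-1}-u_j-v_j)+g_j,\\
V_{g_j}&=g_j^2-32+s_j-u_{j+1}-v_{j+1}+10s_{j+1},
\end{aligned} \tag{4.1}
$$

and symmetrically for $v_j$.

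The intended behavior is as follows. While $g_{j-1}\approx6$, the twins stay near $2$ and approach each other. When this gate closes, they both decay toward zero and slowly separate. The larger twin eventually grows and activates $s_j$, which closes $g_j$.

Let $\mathcal B$ be the box

$$
0\le u_j,v_j\le5\sqrt M,\qquad 0\le s_j\le2M,\qquad 0\le g_j\le4M^{1/4}.
$$

For large $M$, comparison of the leading powers of $M$ in (4.1) gives three properties on $\mathcal B$.

- **(B1)** If $z_i$ is at least $95\%$ of its upper bound, then $V_i\ge2$.
- **(B2)** If $\vartheta\le s_j\le\frac34M$, then $V_{s_j}\le-\vartheta M/4+44M^{1/4}\le-2$.
- **(B3)** If $s_j\ge M/2$, then $V_{g_j}\ge2$. In this case also $V_{u_j}\le-2$ whenever $u_j\le2\sqrt M$, and likewise for $v_j$.

Put $\xi_j=\log(u_j/v_j)$. We start from any point satisfying, for all $j$,

$$
|u_j-2|,\ |v_j-2|\le0.01,\qquad |g_j-6|\le0.005,\qquad s_j,\ \xi_j\in[\sigma/2,\sigma], \tag{4.2}
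$$

and, for all $i$ and $j$,

$$
|e_i|\le\sqrt\varepsilon\,z_i,\qquad |e_{u_j}-e_{v_j}|\le\sqrt\varepsilon\,(u_j-v_j). \tag{4.3}
$$

The twins and their difference will become far smaller than $\varepsilon$. We therefore need error bounds that shrink with them.

**Lemma 4.1.** Every iterate satisfies $z\in\mathcal B$, $z>0$, $u_j>v_j$, and (4.3). It also satisfies

$$
|f_i-V_i|\le\delta, \tag{4.4}
$$

$$
|f_{u_j}-V_{u_j}|\le\delta(u_j+g_{j-1}+s_j), \tag{4.5}
$$

$$
|f_{u_j}-f_{v_j}-(u_j+v_j-3)(u_j-v_j)|\le\delta(u_j-v_j). \tag{4.6}
$$

*Proof.* Suppose the first assertion holds at one iterate. Proposition 3.4 and (4.3) give (4.4).

The remainder $f_{u_j}-V_{u_j}-\kappa^{-1}b^{\mathsf T}e_{u_j}$ has Lipschitz constant $C\varepsilon$. Since $\alpha_{u_j}=0$, Proposition 3.2(iii) shows that it vanishes when $u_j,v_j,g_{j-1},s_j,e_{u_j}$ are set to zero. This proves (4.5).

Exchanging the cells of $u_j$ and $v_j$ leaves $H$ and $h$ unchanged. It exchanges $f_{u_j}$ with $f_{v_j}$, and $Q_{u_j}$ with $Q_{v_j}$. By (4.3), it moves $(z,e)$ by at most $u_j-v_j$. Since $V_{u_j}-V_{v_j}=(u_j+v_j-3)(u_j-v_j)$, the Lipschitz bound proves (4.6).

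The same two comparisons give

$$
|Q_i|\le C\varepsilon z_i,\qquad |Q_{u_j}-Q_{v_j}|\le C\varepsilon(u_j-v_j).
$$

By (3.6) and (4.6), one step multiplies each $z_i$ and each $u_j-v_j$ by a factor within $C\eta\varepsilon^2$ of $1$. Thus positivity is preserved, and (B1) keeps $z$ in $\mathcal B$. Finally,

$$
|e_i^+|\le(1-c\eta+C\eta\sqrt\varepsilon)\sqrt\varepsilon\,z_i\le\sqrt\varepsilon\,z_i^+,
$$

and the second inequality of (4.3) follows in the same way. ∎

We measure time by $t_k=\sum_{l<k}\nu_l$. Then $t_k\to\infty$, and $t_k\le k$ for small $\varepsilon$. For a quantity $\psi$, write $D\psi=(\psi^{(k+1)}-\psi^{(k)})/\nu_k$. In the rest of this section, $c$ and $C$ depend only on $M$.

By (3.6), $D\log z_i=-z_i^{a-1}f_i$. Omitting the index $j$ from the twins, we get

$$
D\xi=-(u^{a-1}-v^{a-1})f_u-v^{a-1}(f_u-f_v). \tag{4.7}
$$

Hence (4.5) and (4.6) give

$$
|D\xi|\le Cu^{a-1}(u+g_{j-1}+s_j)\,\xi. \tag{4.8}
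$$

We take $\varepsilon$ so small that one step multiplies every $z_i$ and $\xi_j$ by a factor within $10^{-5}$ of $1$. Then

$$
D(z_i^{-a})=\zeta\,af_i/z_i\qquad\text{for some }\zeta\in[\tfrac12,2]. \tag{4.9}
$$

Let $T_0=0$, and let $T_j\le\infty$ be the first time at which $s_j>\vartheta$.

### 4.2. Linear contraction above the threshold

We first describe the chain before and after a switch is activated.

**Lemma 4.2.** The following statements hold for $1\le j\le\ell$.

(i) For $t\le T_j$, we have $|g_i-6|\le0.005$ for every $i\ge j$. Every stage $i>j$ satisfies

$$
|u_i-2|,\ |v_i-2|\le0.01,\qquad s_i\le\sigma,\qquad \xi_i\le\sigma e^{-t}.
$$

(ii) If $T_j<\infty$, then $g_j\le C(1+t-T_j)^{-1/a}$ for $t\ge T_j$. For all large $t$, we also have $s_j\ge\frac23M$ and $u_j,v_j\ge\sqrt M$.

*Proof.* (i) We use induction over the steps before $T_j$, during which $s_j\le\vartheta$. Let bars denote the deviations of the twins from $2$ and of the gates from $6$. Then

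$$
V_{u_i}=3\bar u_i+\bar u_i^2+2\bar v_i-\bar g_{i-1}-10s_i,
$$

$$
V_{g_i}=12\bar g_i+\bar g_i^2-\bar u_{i+1}-\bar v_{i+1}+s_i+10s_{i+1}.
$$

By (4.4), $f_{u_i}$ has the sign of $\bar u_i$ when $|\bar u_i|\ge0.009$, and the same holds for $v_i$. Likewise, $f_{g_i}$ has the sign of $\bar g_i$ when $|\bar g_i|\ge0.0045$. These variables therefore stay in their intervals. For $i>j$ we have $V_{s_i}\ge19-M\sigma\ge2$, so $s_i$ decreases.

In such a stage, $|f_u|\le0.06$ and $f_u-f_v\ge0.97(u-v)$. Also $u^{a-1}-v^{a-1}\le1.02\,v^{a-1}(u-v)$. Thus (4.7) gives $D\xi\le-0.9\,v^{a-1}(u-v)\le-\xi$.

(ii) By (B2), $s_j$ exceeds $\frac34M$ within time $C$ after $T_j$, and it never falls below $\frac23M$ afterwards. From then on, (B3) and (4.9) give $D(g_j^{-a})\ge c$. The claim about the twins also follows from (B3). ∎

### 4.3. Polynomial recovery at the threshold

The next result shows that the time needed by a stage is polynomial in the reciprocal of the separation of its twins.

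**Proposition 4.3.** Suppose $T_{j-1}<\infty$, and let $\hat\xi$ be the value of $\xi_j$ at that time. Then

$$
\hat\xi^{-c}\le T_j\le\hat\xi^{-C}.
$$

*Proof.* Write $u,v,s,\xi$ for the variables of stage $j$. Put $g=g_{j-1}$, $\rho=v/u$, and $\hat t=1+t-T_{j-1}$. At $\hat t=1$ we have $u\ge1.99$, $s\le\sigma$, and $\hat\xi\le\sigma e^{-T_{j-1}}$. By Lemma 4.2(ii), $g\le C\hat t^{-1/a}$. From (4.5),

$$
f_u\le Cu,\qquad\text{and}\qquad f_u\ge\tfrac13u-11(g+s)\quad\text{if }\rho\ge\tfrac34. \tag{4.10}
$$

*Step 1: the twins become small.* After time $C$, we have $g\le\vartheta$ permanently. As long as $s\le\vartheta$ and $\rho\ge\frac34$, (4.10) then gives $f_u\ge u/6$ whenever $u\ge132\vartheta$. Under these two conditions, $u$ falls below $150\vartheta$ within a further time $C$ and stays there.

The logarithms of $s$, $\xi$, and $u$ change at rates at most $C$. For small $\sigma$, the two conditions therefore hold throughout this bounded period. We reach a time $t'\le T_{j-1}+C$ at which

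$$
c\le u\le150\vartheta,\qquad s\le C\sigma,\qquad c\hat\xi\le\xi\le C\hat\xi.
$$

*Step 2: the twins separate slowly.* Let $t''\le\infty$ be the first time after $t'$ with $u>\frac18$. On $[t',t'')$, induction gives $s\le C\sigma<\vartheta$. Indeed, this bound implies $g_j\ge5.995$ by Lemma 4.2(i), and so

$$
f_s\ge-CM\sigma-2.5+5.995-\delta\ge1.
$$

By (4.9) and (4.10), on this interval

$$
g+s\le C\hat t^{-1/a},\qquad u^{-a}\le C\hat t. \tag{4.11}
$$

For $u\le\frac18$, (4.5) and (4.6) give $f_u\le(2\rho-0.85)u$ and $f_v-f_u\ge2.7(u-v)$. Substituting in (4.7) yields $D\xi\ge u^a(1-\rho)P_a(\rho)$, where

$$
P_1=2.7,\qquad P_2=0.85+0.7\rho,\qquad P_3=0.85-1.15\rho+0.7\rho^2.
$$

All three exceed $\frac13$ on $[0,1]$. Hence

$$
D\xi\ge\tfrac13u^a(1-\rho)\qquad\text{on }[t',t''). \tag{4.12}
$$

While $\rho\ge\frac34$, we have $u\le150\vartheta$ by Step 1. We also have $u^{-a}\ge c\hat t$, by induction. If $u\ge66(g+s)$, then $D(u^{-a})\ge\frac1{12}$ by (4.9) and (4.10). Otherwise, the next value of $u$ is at most $67(g+s)\le C\hat t^{-1/a}$.

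Combining this bound with (4.8), (4.11), and (4.12), we obtain

$$
\frac c{\hat t}\le D\log\xi\le\frac C{\hat t}\qquad\text{while }\rho\ge\tfrac34.
$$

So $\rho$ first falls below $\frac34$ at a time $t^*<t''$ with

$$
c\hat\xi^{-c}\le1+t^*-T_{j-1}\le C\hat\xi^{-C}.
$$

Since $T_j\ge t^*$ and $\hat\xi\le\sigma$ is small, the lower bound follows after decreasing $c$.

*Step 3: the larger twin grows.* On $[t^*,t'')$, (4.11) and (4.12) give $D\xi\ge u^a/12\ge c/\hat t$. Once $\hat t$ has grown by a further constant factor, either $t''$ has been reached or $\rho\le\frac14$. In the second case $f_u\le-u/3$, so $D(u^{-a})\le-\frac16$ until $t''$. By (4.11), $t''-T_{j-1}\le C\hat\xi^{-C}$.

Consider the steps from the last time before $t''$ at which $u\le150\vartheta$. This time is at least $t^*$. In these steps, $-f_u\le(1+\delta)u+12\vartheta\le2u$, so $D\log u\le2u^a\le24D\xi$. It follows that

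$$
\xi(t'')\ge\frac1{24}\log\frac1{1200\vartheta}\ge\log25.
$$

Since $u(t'')\le\frac14$, we have $v(t'')\le0.01$.

*Step 4: the switch is activated.* Suppose $t''\le t<T_j$, $u\ge\frac18$, and $v\le0.01$. Then $f_v\ge0.2$, and $f_u\le-0.08$ whenever $u\le\frac78$. So the two inequalities for $u$ and $v$ persist. After a further time $C$, we have $u\ge0.8$ until $T_j$, and then

$$
f_s\le10\vartheta-8+6.005+\delta\le-1.
$$

Put $\Phi=\int_s^1x^{-a}\,dx$. At every step, $D\Phi$ is $f_s$ times a factor in $[\frac12,2]$. Thus $\Phi\le C(\sigma^{-2}+t)$ at all times, while $D\Phi\le-\frac12$ from time $t''+C$ until $T_j$. Since $\Phi>0$ before $T_j$, we get $T_j\le C(\sigma^{-2}+t'')$. Both $\sigma^{-1}$ and $T_{j-1}$ are at most $\hat\xi^{-1}$, so the upper bound follows. ∎

Combining the two regimes determines the activation times up to a bounded number of exponentials.

**Proposition 4.4.** There is an integer $j_0$, independent of $\ell$, such that

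$$
\operatorname{tow}(j-1)\le T_j\le\operatorname{tow}(j+j_0),\qquad 1\le j\le\ell.
$$

*Proof.* By induction and Proposition 4.3, all $T_j$ are finite. Lemma 4.2(i) and (4.8) give $\frac\sigma2e^{-CT_{j-1}}\le\hat\xi\le\sigma e^{-T_{j-1}}$.

Hence $T_j\ge\sigma^{-c}e^{cT_{j-1}}$, where we may assume $c\le1$. For small $\sigma$, this gives $cT_j\ge e^{cT_{j-1}}$, which proves the lower bound.

We also have $T_j\le e^{K(T_{j-1}+1)}$ for some $K\ge1$ depending on $M$ and $\sigma$. The numbers $X_j=4K(T_j+1)$ satisfy $X_j\le8Ke^{X_{j-1}/4}\le e^{X_{j-1}}$. This proves the upper bound. ∎

## 5. A Lower Bound for Hyperparameter Estimation

We can now state and prove the main result.

**Theorem 5.1.** Fix a nonempty finite set of admissible rules, for example EM, MK, CB, SQ, and AMQ with a given $\tau\ge0$. There are constants $\beta,c,C>0$ with the following property. For every $\ell\ge1$ and $n=12\ell$, there exist

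- a dictionary $F\in\{0,\pm1\}^{m\times n}$ of full column rank, with $m\le Cn$ and condition number below $2$,
- an observation $y\in\mathbb Z^m$ with $\|y\|_\infty\le C$, and
- a cube $\mathcal U\subset[c,1]^n$ of side $c$,

such that the following statements hold.

(i) The objective $L$ has exactly one local minimizer $\gamma^*$ on $\mathbb R^n_+$, and it is the global minimizer.

(ii) Each of the rules converges to $\gamma^*$ from every $\gamma^{(0)}\in\mathcal U$, for all step sizes $\eta_k\in(0,1]$ with $\sum_k\eta_k=\infty$.

(iii) In every such run and for every $k$, each of the quantities

$$
L(\gamma^{(k)})-L(\gamma^*),\qquad \|\gamma^{(k)}-\gamma^*\|_2^2,\qquad \|\mu(\gamma^{(k)})-\mu(\gamma^*)\|_2^2
$$

is at least $c(\ell-2-\log^*k)$. In particular, for $\ell\ge3$, each is at least $c$ for all $k\le\operatorname{tow}(\ell-3)$.

*Proof.* Take the data (3.3) for the chain of Section 4, with a rational $\varepsilon$ small enough for all the rules. The entries of $H$ and $h$ have a common denominator $d$ independent of $\ell$. Set $\beta=1/d$.

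We build $F$ row by row. For each pair of columns $i<i'$, include $|dH_{ii'}|$ rows whose only nonzero entries are $1$ in column $i$ and $\operatorname{sign}H_{ii'}$ in column $i'$. For each column $i$, include

$$
dH_{ii}-\sum_{i'\ne i}|dH_{ii'}|\ge1
$$

copies of the $i$th unit row. Let $y$ equal $dh_i$ on one of these copies, for each $i$, and zero on all other rows. Then $\beta F^{\mathsf T}F=H$, $\beta F^{\mathsf T}y=h$, and $m\le Cn$.

The eigenvalues of $H_0$ are $1$ and $(36\pm4\sqrt{19})/31$, so its condition number is below $3$. The perturbation (3.3) has norm $O(\varepsilon)$. Thus $F$ has condition number below $2$.

Conditions (4.2) and (4.3) constrain the twelve hyperparameters of each stage separately. They define a set with nonempty interior, which is the same for all stages except the last and does not depend on $\ell$. The product of these sets contains the required cube $\mathcal U$.

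*Location of the local minimizers.* Since $H$ is positive definite, $L$ is coercive and has a global minimizer. Consider any local minimizer. By Lemma 3.3 and Proposition 3.2(i), it satisfies $V_i\ge-\delta$ for all $i$, and $V_i\le\delta$ whenever $z_i>0$.

We first check that $z\in\mathcal B$. Each twin satisfies $u_j^2-u_j\le g_{j-1}+10s_j+\delta$. Since $2u\le u^2-u+\frac94$, we get

$$
u_j+v_j\le g_{j-1}+10s_j+\tfrac94+\delta.
$$

The gate equations then give $g_j^2\le g_j+35$ for $j<\ell$, and $g_\ell^2\le37$. So every gate is below $7$. It follows that $u_j,v_j\le1+\sqrt{8+10s_j}$ and $s_j^2\le Ms_j+21+20\sqrt{8+10s_j}$. For large $M$, these inequalities imply $z\in\mathcal B$.

By Proposition 3.2(ii), the second-order condition in the direction of increasing $z_i$ gives

$$
\partial_iL=0\quad\Longrightarrow\quad2z_i+A_{ii}\ge-\delta. \tag{5.1}
$$

Thus a positive twin is at least $0.49$. A positive switch is at least $(M-\delta)/2$, and therefore exceeds $\frac34M$ by (B2).

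Suppose that $g_{j-1}=0$ and $s_j=0$. Then $V_{s_j}\ge-\delta$ gives $u_j+v_j\le0.71$, so at most one twin is positive. If $u_j>0$, then $u_j\in[0.49,0.71]$ and $V_{u_j}=u_j^2-u_j<-\delta$, which is impossible. The same argument excludes $v_j>0$. If both twins vanish, then $e_{u_j}=0$ by Lemma 3.3, and $\partial_{u_j}L=0$ by Proposition 3.2(iii). This contradicts (5.1), since $A_{u_ju_j}=-1$.

Hence $g_{j-1}=0$ implies $s_j>\frac34M$. By (B3) and induction from $g_0=0$, every local minimizer $(z^*,e^*)$ satisfies

$$
g_j^*=0,\qquad s_j^*>\tfrac34M,\qquad u_j^*,v_j^*>2\sqrt M\qquad\text{for all }j. \tag{5.2}
$$

*Proof of (i) and (ii).* Fix a run and any local minimizer, and put

$$
R=\limsup_k\|z^{(k)}-z^*\|_\infty,\qquad R'=\limsup_k\max_i|e_i^{(k)}-e_i^*|.
$$

The minimizer is a fixed point of (3.6) for every $\eta$. Subtracting the two equations for $e_i$ and using $\sum_k\eta_k=\infty$ gives $R'\le C\varepsilon(R+R')$. Thus $R'\le C\varepsilon R$.

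All $T_j$ are finite, so the gates tend to zero by Lemma 4.2(ii). For a twin or a switch, $f_i$ vanishes at the minimizer. The off-diagonal absolute row sums of $A$ are at most $31$. By Proposition 3.4,

$$
f_i=(z_i+z_i^*+A_{ii})(z_i-z_i^*)+r_i,\qquad \limsup_k|r_i|\le32R.
$$

By Lemma 4.2(ii) and (5.2), the coefficient $z_i+z_i^*+A_{ii}$ is eventually at least $\sqrt M$.

Suppose $R>0$. For large $k$, whenever $|z_i-z_i^*|\ge R/4$, the number $f_i$ has the sign of $z_i-z_i^*$ and $|f_i|\ge R$. Also, each step moves $z_i$ by at most $C\varepsilon^2R\le R/4$. Since $t_k\to\infty$ and $z_i\ge\sqrt M$, it follows that $\limsup_k|z_i-z_i^*|\le R/2$ for every $i$. This contradicts the definition of $R$.

Thus $R=R'=0$, and the run converges to the chosen local minimizer. As that minimizer was arbitrary, it is unique.

*Proof of (iii).* Let $J$ be the number of indices $j\ge1$ with $T_j\le t_k$. The times $T_j$ are increasing by Lemma 4.2(i). Since $t_k\le k$, Proposition 4.4 gives $J\le\log^*k+1$. Lemma 4.2(i) applies to all stages $j\ge J+2$, and there are at least $\ell-2-\log^*k$ of them.

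In each such stage, $s_j\le\sigma$, whereas $s_j^*>\frac34M$. Since $\gamma_i=\varepsilon z_i$ and $\mu_i=\varepsilon z_i(1+O(\varepsilon))$, the stage contributes at least $\varepsilon^2$ to each squared distance.

Now raise these switches to $M$, one at a time, keeping the other coordinates of $(z,e)$ fixed. Along each segment, $V_{s_j}\le s_j^2-Ms_j+27$. By Proposition 3.2(ii), each change lowers $L$ by at least $\kappa\varepsilon^3M^3/7$. The final value is at least $L(\gamma^*)$, which proves the bound for the objective. ∎

Theorem 5.1 limits any extension of the denoising rates in [1]. Suppose an estimate $\|\gamma^{(k)}-\gamma^*\|_2\le K/k$, or even $K/\log k$, holds for general dictionaries. Then $K$ cannot be bounded by any fixed number of exponentials of the problem size. This remains true when the condition number is below $2$ and the local minimizer is unique. For AMQ, no fixed $\tau$ and no choice of step sizes in $(0,1]$ avoids this. The diminishing steps used in [1] are of order $1/k$, so they are covered.

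We add two remarks. First, at time $T_\ell$ the last switch has $\gamma_i\ge\varepsilon\vartheta$ and, by (B2), $\partial_iL\le-\kappa\varepsilon^2$. So there is also no elementary bound on the time after which the iterates remain approximately stationary. Second, EM, MK, CB, and SQ commute with rescaling of the columns. For these rules, the lower bound therefore holds from the customary initial point $\gamma^{(0)}=\mathbf 1$, on a rescaled dictionary whose condition number is still bounded independently of $n$.

## 6. Conclusion

We have shown that the AML algorithms of [1] and the AMQ algorithm can need a non-elementary number of iterations on well-conditioned problems with a single local minimizer. The examples combine linear contraction above the signal-to-noise threshold with polynomial recovery at the threshold. For these examples, Proposition 4.4 determines the height of the tower of activation times up to an additive constant.

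The result is a worst-case statement about exact arithmetic without pruning. The data are degenerate by design, and the constants are not optimized. It does not rule out fast asymptotic rates or good bounds for randomly perturbed data. It also does not cover updates that can move a hyperparameter away from zero, such as the projected methods of [8]. Determining whether those methods have elementary convergence times is a natural next step.
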